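\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\mathit{Tr}}
\newcommand{\Beh}{\mathit{Beh}}
\newcommand{\Play}{\mathit{Play}}
\newcommand{\Dia}{\mathit{Dia}}
\newcommand{\Bad}{\mathit{Bad}}
\newcommand{\ans}{\mathit{ans}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}

\title{How Small Can Assumptions Be? A Sharp Gap in Assume-Guarantee Verification of Strategic Ability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{How Small Can Assumptions Be?}
\institute{}
\maketitle

\begin{abstract}
Assume-guarantee verification of strategic ability replaces the neighbourhood of an agent by a B\"uchi assumption, and it pays off when the assumption is small. We ask how small it can be made. Fix an asynchronous agent and a next-free LTL goal over its state and input variables. Let $f(n)$ be the worst-case number of states of the smallest assumption, over those variables, that proves the agent's ability in a neighbourhood with at most $n$ states. For memoryless strategies and fair scheduling, $f$ is bounded. For perfect recall we prove a gap: either $f$ is bounded, or $f(n)\ge c\log n/\log\log n$ for some $c>0$ and infinitely many $n$. The gap is sharp, since some agent and goal have $f(n)=\Theta(\log n/\log\log n)$. Every rate from this one to linear also occurs, subject to a monotonicity and a logspace computability condition. Deciding whether $f$ is bounded is $\Sigma^0_2$-complete.
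\end{abstract}

%==========================================================
\section{Introduction}
%==========================================================

What an agent can achieve depends on the components around it, but usually on a small part of their behaviour. Compositional verification tries to isolate that part and to ignore the rest.

\para{The size of assumptions.}
Mikulski, Jamroga and Kurpiewski~\cite{MJK} developed this idea for strategic ability under imperfect information. For each member of a coalition, their rule $\mathbf{R_k}$ asks for a B\"uchi assumption $A$ with two properties: the agent can enforce its goal against $A$, and the agent's neighbourhood guarantees $A$. They remark that many systems admit assumptions exponentially smaller than the model, while in the worst case nothing is gained.

This raises a question. \emph{If the agent and its goal stay fixed while the neighbourhood grows, how fast must the assumption grow?} For temporal properties it need not grow at all, because one weakest assumption serves every neighbourhood. A strategic agent may need different strategies in different neighbourhoods, and the assumption must then say enough to select one.

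\para{Contribution.}
Fix an agent with perfect recall and a next-free LTL goal over its state and input variables. Let $f(n)$ be the size of the smallest suitable assumption over these variables, in the worst case over neighbourhoods that have one and have at most $n$ states. We prove the following.
\begin{itemize}
\item Either $f$ is bounded, or $f(n)\ge c\log n/\log\log n$ for some $c>0$ and infinitely many $n$ (Theorem~\ref{t:gap}).
\item The rate $\Theta(\log n/\log\log n)$ occurs. So does the inverse of every logspace computable function $N(m)\le 2^{O(m\log m)}$ with $N(m)/m$ nondecreasing. This includes $\log n$ and $n^\alpha$ for all rational $\alpha\in(0,1]$ (Theorem~\ref{t:rates}).
\item Boundedness of $f$ is $\Sigma^0_2$-complete (Theorem~\ref{t:undec}).
\end{itemize}
In particular, some agent has no finite library of assumptions, yet enjoys a better than exponential saving in \emph{every} neighbourhood where it has the ability. The extreme case is a factorial saving. We also observe that, without B\"uchi conditions, $f$ would be bounded or equal to $n$ infinitely often.

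\para{Structure of the paper.}
Section~\ref{s:models} recalls the framework, and Section~\ref{s:cost} defines $f$ and treats two simple cases. Section~\ref{s:gap} proves the gap. Section~\ref{s:audit} builds agents that force a prescribed structure on their neighbourhoods. Section~\ref{s:rates} derives the remaining theorems, and Section~\ref{s:concl} concludes.

\para{Related Work.}
The framework of~\cite{MJK} extends that of Lomuscio et al.~\cite{LSWW}, and a procedure that generates assumptions for it is given in~\cite{STV}. For temporal properties, weakest assumptions were constructed in~\cite{GPB}, smallest ones were computed in~\cite{GMF}, and the savings were measured empirically in~\cite{CAC}.

The closest work on strategies concerns assumptions for synthesis. Chatterjee, Henzinger and Jobstmann~\cite{CHJ} show that a unique weakest assumption need not exist and that minimizing a fairness assumption is NP-hard. Brenguier~\cite{Bre} studies the assumptions that are optimal under inclusion. Neither work compares the size of an assumption with that of a component which must guarantee it. We know of no earlier study of the growth of $f$.

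Several of our tools have known sources. The module in Lemma~\ref{l:witness} adapts the permissive strategies of Bernet, Janin and Walukiewicz~\cite{BJW}. Our audits borrow the idea of a finite-state verifier that cross-checks separate conversations~\cite{PR,FS}. Factorial memory bounds are known for Muller games~\cite{DJW} and for games won according to a nondeterministic B\"uchi automaton~\cite{CZ}. Lemma~\ref{l:factorial} is a bound of that kind. Such a bound yields particular large modules with small descriptions. An upper bound on $f$ needs more: one fixed agent must rule out all small modules that would require a large assumption.

%==========================================================
\section{Agents, Assumptions, and Guarantees}\label{s:models}
%==========================================================

\subsection{Modules and Strategies}

All variables range over a finite domain $D$.

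\begin{definition}[Module~\cite{LSWW,MJK}]
A \emph{module} $M=(X,I,Q,T,\lambda,q_0)$ has disjoint finite sets $X$ and $I$ of state and input variables, a finite state set $Q$ with initial state $q_0$, a labelling $\lambda:Q\to D^X$, and transitions $T\subseteq Q\times D^I\times Q$. Every state has a transition on every input. A self-loop is allowed only if it is the sole transition from its state on its input. We put $|M|=|Q|$.
\end{definition}

The labelling need not be injective. The restriction on self-loops can therefore always be met by adding an unlabelled bit that every transition flips.

A \emph{repertoire} $R$ gives each state a nonempty family of \emph{choices}, each a nonempty set of outgoing transitions. A \emph{perfect recall strategy} maps each sequence $q_0\dots q_t$ of states to a choice in $R(q_t)$, and it is invariant under repeating a state. It is \emph{memoryless} if it depends only on $q_t$. Strategies have perfect recall unless stated otherwise.

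A \emph{task} is a triple $(M,R,\psi)$, where the \emph{goal} $\psi$ is a next-free LTL formula over $X\cup I$. Goals may thus mention inputs, as they do in the railway example of~\cite{MJK}. A \emph{word} is an infinite sequence $(y_0,x_0)(y_1,x_1)\dots$ with $y_t\in D^I$ and $x_t\in D^X$.

\begin{definition}[Play]
A word belongs to $\Play(\sigma)$ if there are states $q_0,q_1,\dots$ of $M$ with $\lambda(q_t)=x_t$, and infinitely many \emph{scheduled} times, such that the following holds. If $t$ is scheduled and $\sigma(q_0\dots q_t)$ contains a transition on $y_t$, then it contains $(q_t,y_t,q_{t+1})$. Otherwise $q_{t+1}=q_t$.
\end{definition}

\subsection{Assumptions and Guarantees}

An \emph{environment} is a module with state variables $I$ and input variables $X$. It stands for the agent's neighbourhood, with other state variables hidden and other inputs treated as nondeterminism. An \emph{assumption} $A$ is an environment with a set of accepting states. We regard an environment as an assumption in which all states accept.

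A word is a \emph{trace} of $A$ if $A$ has a run from its initial state that shows the outputs $y_0y_1\dots$, reads the inputs $x_0x_1\dots$, and visits accepting states infinitely often. A \emph{padding} of a word replaces each letter $(y,x)$ by a block $(y,x'_1)\dots(y,x'_j)(y,x)$ with $j\ge0$. We write $\Tr(A)$ for the set of traces and $\Beh(A)$ for the set of their paddings.

\begin{definition}[Guarantee~\cite{MJK}]
An environment $E$ \emph{guarantees} $A$, written $E\models A$, if $\Tr(E)\subseteq\Beh(A)$.
\end{definition}

This restates the definition by curtailments in~\cite{MJK}: the assumption takes one step per block and reads the last input of the block. Below, B\"uchi automata are nondeterministic and have one initial state. Constants may depend on the task.

\begin{lemma}\label{l:basic}
\begin{enumerate}
\item $E\models A$ if and only if $\Beh(E)\subseteq\Beh(A)$.
\item $\Beh(A)$ has a B\"uchi automaton with $2|A|$ states.
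\item For every B\"uchi automaton $B$ on words and every $y_0$, some assumption with $O(|B|)$ states has as its traces exactly the words of $L(B)$ with first output $y_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) A padding of a padding is a padding.
(2) At each letter, check the output and let $A$ either step or wait. A flag records whether it stepped. Accept if infinitely many steps enter accepting states.
(3) Complete $B$ with a rejecting sink. Take states $(b,y)$, labelled $y$ and accepting when $b$ is. On input $x$, move to any $(b',y')$ such that $B$ moves from $b$ to $b'$ on $(y,x)$. Finally add the flipping bit. \qed
\end{proof}

%==========================================================
\section{What an Assumption Costs}\label{s:cost}
%==========================================================

\begin{definition}[Assumption complexity]
An assumption $A$ is \emph{adequate} if, for some strategy $\sigma$, all words in $\Play(\sigma)\cap\Beh(A)$ satisfy $\psi$. Put
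\begin{align*}
a(E)&=\min\{|A| : A\text{ is adequate and }E\models A\},\\
f(n)&=\max\{a(E) : |E|\le n,\ a(E)<\infty\},
\end{align*}
where $\min\emptyset=\infty$ and $\max\emptyset=0$. We call $f$ the \emph{assumption complexity} of the task.
\end{definition}

Adequacy and guarantee are the two premises of $\mathbf{R_k}$ for one agent. By Lemma~\ref{l:basic}(1), $a(E)$ is finite exactly when $E$ itself is adequate, that is, when the agent has the ability in $E$. Hence $f(n)\le n$.

Our definition schedules both sides infinitely often, whereas~\cite{MJK} imposes no fairness. Remark~\ref{r:fair} shows that the gap and the attainable rates do not depend on this choice.

\begin{example}
A train waits until it sees a green light and then enters a tunnel. Its goal is to enter eventually. The controller $E_n$ shows $(\mathit{red}\ \mathit{amber})^n$ and then green forever. It guarantees the three-state assumption with outputs $(\mathit{red}\ \mathit{amber})^+\mathit{green}^\omega$, which is adequate. Thus $a(E_n)\le3$. If all states had to accept, at least $2n$ would be needed, since a cycle before the green light could keep the train waiting forever.
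\end{example}

Two restrictions make the growth of $f$ easy to describe. The first is handled by the usual weakest assumption argument~\cite{GPB}, applied once per strategy.

\begin{proposition}\label{p:ir}
If only memoryless strategies are allowed, then $f$ is bounded.
\end{proposition}
\begin{proof}
For a memoryless $\sigma$, the plays violating $\psi$ form an $\omega$-regular set. So does the set $W_\sigma$ of words that have no such play as a padding. For each $y_0$, Lemma~\ref{l:basic}(3) turns $W_\sigma$ into an adequate assumption. If $\sigma$ witnesses the adequacy of $E$, then $\Tr(E)\subseteq W_\sigma$. Hence $E$ guarantees one of these finitely many assumptions. \qed
\end{proof}

\begin{proposition}\label{p:plain}
If only assumptions with all states accepting are allowed, then $f$ is bounded or $f(n)=n$ for infinitely many $n$.
\end{proposition}
\begin{proof}
A smallest adequate assumption $A$ guaranteed by $E$ is now itself an environment. Whatever $A$ guarantees, $E$ guarantees too. Thus $a(A)=|A|=a(E)$, and $f(n)=n$ for every finite value $n$ of $a$. \qed
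\end{proof}

%==========================================================
\section{A Gap in the Size of Assumptions}\label{s:gap}
%==========================================================

The last proof fails for B\"uchi assumptions, which are not environments. In place of $A$ we use an environment that guarantees $A$ and as few other small assumptions as possible.

We need two standard facts. A B\"uchi automaton with $s$ states has an equivalent deterministic parity automaton with $2^{O(s\log s)}$ states and $O(s)$ priorities~\cite{Pit}. In a finite parity game, each player has one positional strategy that wins from its entire winning region~\cite{EJ}. A parity automaton accepts if the largest priority seen infinitely often is even.

\begin{lemma}\label{l:witness}
Let $E\models A$ and $|A|=m\ge2$. There is an environment $U$ with $2^{O(m\log m)}$ states such that $U\models A$ and, for every assumption $A'$ with $|A'|\le m$, if $U\models A'$ then $E\models A'$.
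\end{lemma}
\begin{proof}
Let $\mathcal P$ be a complete deterministic parity automaton for $\Beh(A)$, with $2^{O(m\log m)}$ states and $O(m)$ priorities. Consider the game on $\mathcal P$ in which Output picks $y$, then Input picks $x$, and $\mathcal P$ reads $(y,x)$. Output wins the accepting runs. Let $W$ be its winning region and $\theta$ a positional strategy winning from all of $W$.

Call $y$ \emph{safe} at a state $p$ if every letter $(y,x)$ leads from $p$ into $W$. For $p\in W$, the output $\theta(p)$ is safe. Call a word safe if each of its outputs is safe at the current state of $\mathcal P$.

Every trace of $E$ is safe. Indeed, once $E$ has shown $y_t$, it has a transition on every $x$. Output can then go on copying $E$, and all the resulting words are traces of $E$, so $\mathcal P$ accepts them.

\emph{Short counterexamples.}
Suppose $|A'|\le m$ and $E\not\models A'$. Then some safe word accepted by $\mathcal P$ lies outside $\Beh(A')$. By determinization, the complement of $\Beh(A')$ has a B\"uchi automaton $C$ with $2^{O(m\log m)}$ states. Fix $N=2^{O(m\log m)}$, independent of $A'$, with $N\ge2|\mathcal P||C|$.

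Delete the unsafe transitions of $\mathcal P$ and take the product with $C$. It has a run accepted by both factors. Let $e$ be the largest priority that recurs in this run, so $e$ is even. Follow a simple path to a recurring state of priority $e$. Then repeat a nonempty closed walk of length at most $N$ that stays among the recurring states and meets an accepting state of $C$. This spells a safe word $z\in\Beh(A)\setminus\Beh(A')$, on which the run of $\mathcal P$ has the following property:
\begin{quote}
$(*_e)$ Among any $N$ consecutive states, one has priority $e$. No larger priority occurs from time $N$ on.
\end{quote}

\emph{The environment.}
The module $U$ starts with the initial output of $A$. This is also the initial output of $E$, so it is safe. The module runs $\mathcal P$ on its own trace, guesses an even priority $e$ in its first step, and monitors $(*_e)$ with two counters bounded by $N$. Until $(*_e)$ is violated, it picks each output nondeterministically among the safe ones. After a violation it follows $\theta$ forever.

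The run of $\mathcal P$ stays in $W$, so $U$ always has a transition. With the flipping bit, $U$ has $2^{O(m\log m)}$ states. Each of its traces satisfies some $(*_e)$ or eventually follows $\theta$. Both kinds are accepted by $\mathcal P$, so $U\models A$. Finally, every word $z$ constructed above is a trace of $U$. Hence $E\not\models A'$ implies $U\not\models A'$. \qed
\end{proof}

\begin{theorem}\label{t:gap}
For every task, either $f$ is bounded, or there is $c>0$ such that $f(n)\ge c\log n/\log\log n$ for infinitely many $n$.
\end{theorem}
\begin{proof}
Let $a(E)=m\ge2$ be finite, and apply Lemma~\ref{l:witness} to an assumption $A$ attaining this value. Then $U\models A$, and a smaller adequate assumption for $U$ would also serve for $E$. So $a(U)=m$. Thus $f(m^{bm})\ge m$ for an integer $b$ that depends only on the task. If $f$ is unbounded, this holds for infinitely many $m$. For $n=m^{bm}$ we have $\log n/\log\log n\le bm$. \qed
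\end{proof}

The proof uses only that adequacy is a property of the assumption. It therefore applies equally to the blocks of agents in the rule $\mathbf{Part^P_k}$ of~\cite{MJK}.

%==========================================================
\section{Agents That Audit Their Neighbourhood}\label{s:audit}
%==========================================================

A goal constrains one run at a time. The existence of a strategy can constrain many runs together, because the agent must act in the same way on runs that it cannot distinguish. We first turn this into a general construction, and then use it to force environments of a chosen size.

\subsection{Audits}

Fix finite sets $\Sigma$ of \emph{questions} and $\Gamma$ of \emph{answers}, with $|\Sigma|\ge\max(3,2|\Gamma|)$, and a finite set of \emph{slots}. A \emph{dialogue} is an element $w=w_0w_1\dots$ of $(\Sigma\times\Gamma)^\omega$.

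A \emph{script} specifies, for each time $t$ and slot $i$, a set $S_i(t)\subseteq\Sigma$ and possibly one \emph{claim} in $\Sigma\times\Gamma$. It is thus an infinite sequence over a finite alphabet. A dialogue $w$ \emph{confirms} the claim in slot $i$ at time $t$ if $w_t$ equals the claim and, for each $t'<t$, the question of $w_{t'}$ lies in $S_i(t')$. A script is \emph{truthful} for a set $L$ of dialogues if each of its claims is confirmed by some member of $L$. Different claims may use different members.

\begin{definition}[Audit]
An \emph{audit} is an $\omega$-regular set $\Bad$ of pairs of a script and a dialogue, read synchronously. A set $L$ \emph{passes} if $\Bad$ contains no pair $(s,w)$ with $s$ truthful for $L$ and $w\in L$.
\end{definition}

Subsets of a passing set pass. A \emph{responder} $P$ is a B\"uchi automaton on dialogues in which every state accepts and has a transition for every question. For a responder whose language passes, consider the smallest B\"uchi automaton $B$ such that $L(P)\subseteq L(B)$ and $L(B)$ passes. Let $h(n)$ be the maximum of $|B|$ over such responders with at most $n$ states.

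\begin{lemma}\label{l:audit}
From an audit one can compute a task such that $f(n)\le c\,h(n)$ and $h(n)\le2f(cn)$ for some constant $c$ and all $n$.
\end{lemma}
\begin{proof}
Take $D=\Sigma$, one state variable $x$ and one input variable $y$. Fix distinct letters $\sharp,\alpha,\beta\in\Sigma$ and a map $\ans:D\to\Gamma$ that takes every value at least twice. Fix a B\"uchi automaton $\mathcal B$ for $\Bad$. An \emph{observation} is a script letter together with a state of $\mathcal B$. A \emph{decision} on it is either to continue or to \emph{challenge} one of its claims. Number the pairs of an observation and a decision by $1,\dots,J$.

\emph{The agent.}
Its transitions ignore the input. Its initial state, the \emph{hub}, is labelled $\sharp$. The hub has a single choice, so the agent does not control which of the following happens there.
\begin{itemize}
\item It \emph{flashes} a letter $q\ne\sharp$: it visits a state labelled $q$ and returns to the hub.
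\item It \emph{halts} with a letter $q\in\Sigma$: it enters a state labelled $q$ and loops there.
\item It enters a state labelled $\sharp$ that stores an observation. There it has one choice per decision. It then returns to the hub along a fixed path labelled $(\alpha\beta)^j$, where $j$ is the number of the resulting pair.
\end{itemize}

\emph{The goal.}
In a word, a \emph{round} is a step at which $x$ returns to $\sharp$ after a maximal $\sharp$-free block that reads $(\alpha\beta)^j$, $1\le j\le J$, up to repetition of letters. A round determines an observation and a decision. A \emph{reply} is a step $t$ with $y_{t+1}\ne y_t$, and it determines the letter $(x_t,\ans(y_{t+1}))$. Padding does not change the sequence of these letters.

A word is \emph{orderly} if rounds and replies strictly alternate forever, starting with a round. It then determines a script $s$, a sequence of states of $\mathcal B$, a sequence of decisions, and a dialogue $w$. An orderly word is \emph{lost} if either
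\begin{itemize}
\item there is a challenge, and $w$ confirms the first challenged claim; or
\item there is no challenge, and the states form an accepting run of $\mathcal B$ on $(s,w)$.
\end{itemize}
The goal says that the word is neither eventually constant nor lost. This property is first-order definable and invariant under stuttering. Such properties can be effectively expressed in next-free LTL~\cite{GPSS,PW}.

Call an assumption $A$ \emph{responsive} if none of its traces is eventually constant. The same then holds for $\Beh(A)$. Let $\Dia(A)$ be the set of dialogues determined by the traces with infinitely many replies.

\smallskip
\emph{Claim: $A$ is adequate if and only if it is responsive and $\Dia(A)$ passes.}

Suppose $A$ is responsive and $\Dia(A)$ passes. Let the agent challenge a claim of its current observation that no member of $\Dia(A)$ confirms, and continue if there is none. This depends only on the observations so far, so it defines a strategy. Consider an orderly play in $\Beh(A)$. Its dialogue $w$ lies in $\Dia(A)$, so it confirms no challenged claim. If there is no challenge, then $s$ is truthful, so $(s,w)\notin\Bad$. Thus the play is not lost, and $A$ is adequate.

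Now let $\sigma$ be any strategy. Suppose first that $A$ has an eventually constant trace. The agent can display the inputs of its initial part one by one, by flashing or by waiting at the hub, and then halt with the final input. Letting $A$ step at these moments gives an eventually constant word in $\Play(\sigma)\cap\Beh(A)$.

Suppose next that $(s,w)\in\Bad$, where $w\in\Dia(A)$ and $s$ is truthful for $\Dia(A)$. Combine $s$ and an accepting run of $\mathcal B$ into a sequence of observations. A \emph{sweep} consists of flashing all letters other than $\sharp$ in a fixed order. Consider the history in which the agent receives these observations, decides according to $\sigma$, and makes $2|A|$ sweeps after each round.

Every $w'\in\Dia(A)$ is the dialogue of an orderly word in $\Play(\sigma)\cap\Beh(A)$ with this same history, up to stuttering. To see this, take an accepting run of $A$ that produces $w'$. Shorten each segment of constant output to at most $2|A|$ transitions, counting the reply that ends it. Keep a visit to an accepting state if the segment has one. Each sweep displays every letter of $\Sigma$, so the $i$th transition of a segment can be scheduled during the $i$th sweep after the corresponding round, while the agent waits.

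If $\sigma$ ever challenges along this history, choose a $w'$ that confirms the first challenged claim. Otherwise choose $w'=w$. The resulting word is lost. As $\sigma$ was arbitrary, the claim follows.

\smallskip
\emph{The first inequality.}
Let $E$ be adequate with $|E|\le n$. Define a responder on its reachable states: a transition is a path of constant output followed by one reply, and it carries the letter of that reply. Every question has a transition, since otherwise holding that input constant would give an eventually constant trace. The language of this responder is $\Dia(E)$, which passes. So $\Dia(E)\subseteq L(B)$ for some $B$ with a passing language and $|B|\le h(n)$.

Consider the words that are not eventually constant and whose replies, if there are infinitely many, form a dialogue in $L(B)$. They have a B\"uchi automaton with $O(|B|)$ states. Apply Lemma~\ref{l:basic}(3) with the initial output of $E$. The resulting assumption is guaranteed by $E$, and it is adequate by the claim.

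\emph{The second inequality.}
Let $P$ be a responder with a passing language and $|P|\le n$. Define an environment $E$ with states $(p,y)$ labelled $y$. On input $q$ it moves to any $(p',y')$ such that $y'\ne y$ and $P$ moves from $p$ to $p'$ on $(q,\ans(y'))$. Then $|E|\le|D|n$, $E$ is responsive, and $\Dia(E)=L(P)$. So $E$ guarantees an adequate $A$ with $|A|\le f(|D|n)$. The set $\Dia(A)$ contains $L(P)$ and passes. It has a B\"uchi automaton with $2|A|$ states: contract paths of constant output as above, and flag those that meet an accepting state. \qed
\end{proof}

\subsection{Trackers and Duels}

Let $\Delta=\{\rho,\tau,\iota,r_0,r_1,r_\bot\}$ and $\Gamma=\{0,1,\bot,*\}$. For $m\ge2$, the \emph{$m$-tracker} is the deterministic automaton over $\Delta$ with states $\mathbb Z_m\cup\{\bot\}$ and initial state $\bot$. The letter $\rho$ adds $1$ modulo $m$, the letter $\tau$ swaps $0$ and $1$, and $\iota$ does nothing. All three fix $\bot$. The letter $r_p$ sets the state to $p$.

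Let $g_m(u)$ be the state reached on $u$ if it is $0$, $1$ or $\bot$, and let $g_m(u)=*$ otherwise. Any two states yield different values after a suitable power of $\rho$. The next lemma describes these functions without mentioning $m$.

\begin{lemma}\label{l:tracker}
A function $g:\Delta^*\to\Gamma$ equals some $g_m$ if and only if the following hold for all $u,v\in\Delta^*$, $b\in\Delta$ and $p\in\{0,1,\bot\}$.
\begin{description}
\item[T1] $g(\varepsilon)=g(r_\bot\rho)=g(r_\bot\tau)=\bot$, $g(r_p)=p$, $g(r_0\rho)=g(r_0\tau)=1$, and $g(r_1\tau)=0$.
\item[T2] $g(u\iota v)=g(uv)$ and $g(ubr_pv)=g(ur_pv)$.
\item[T3] If $g(u)=p$, then $g(ur_pv)=g(uv)$. If $g(u)=*$, then $g(u\tau v)=g(uv)$.
\item[T4] Some $i\ge2$ has $g(r_0\rho^i)\ne*$, and the least such $i$ has $g(r_0\rho^i)=0$.
\end{description}
\end{lemma}
\begin{proof}
Each $g_m$ satisfies the conditions. Conversely, let $m$ be the least exponent in T4. Write $u\approx u'$ if $g(uv)=g(u'v)$ for all $v$. This is a right congruence. By T2 we have $ur_p\approx r_p$. So, by T3, $g(u)=p$ implies $u\approx r_p$ for $p\in\{0,1,\bot\}$.

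Put $e_\bot=r_\bot$, and $e_p=r_0\rho^p$ for $0\le p<m$. By T1 and T4, $g$ and $g_m$ agree on these words, $\varepsilon\approx e_\bot$, and $e_1\approx r_1$. It remains to show that $e_pb\approx e_{p'}$ whenever the tracker moves from $p$ to $p'$ on $b$.

For $\iota$ and the letters $r_0,r_1,r_\bot$, use T2. For $\rho$, use the definition if $0\le p<m-1$, T4 if $p=m-1$, and T1 if $p=\bot$. For $\tau$, use T1 if $p\in\{0,1,\bot\}$, and T3 otherwise. Induction on the length of a word now gives $g=g_m$. \qed
\end{proof}

From now on the set of questions is
\[
\Sigma=\bigl(\Delta^3\times\{\rho,\tau,\delta\}\bigr)\cup\{?_1,?_2,?_3\}.
\]
The last three are called \emph{queries}, and the others \emph{moves}. Let $\kappa=(m_1,m_2,m_3)=(m,k,\ell)$ be a triple of integers, each at least $2$. The first three components of a move drive three trackers with these moduli.

The fourth component acts on $k$ distinct \emph{tokens}, placed one on each position of $\mathbb Z_k$. The letter $\rho$ moves every token forward by one position, and $\tau$ swaps the tokens at $0$ and $1$. Together they generate all arrangements. The letter $\delta$ leaves the tokens in place and holds a \emph{duel} between those at $0$ and $1$. The token at $1$ wins if the answer is $1$, and otherwise the token at $0$ wins. The other token loses.

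A dialogue without queries is \emph{good} if it has finitely many duels, or if some token wins infinitely often and loses finitely often. Let $L_\kappa$ consist of the good dialogues and of the dialogues whose first query is answered correctly. The correct answer to $?_j$ is $g_{m_j}(u)$, where $u$ lists the $j$th components of the preceding moves.

The language $L_\kappa$ has a B\"uchi automaton with $O(m+k+\ell)$ states. It guesses which query comes first, and runs only that tracker. If it guesses that none comes, it checks that duels stop, or it picks a token at some time and follows its position. A responder cannot make such guesses. Put
\[
\nu(\kappa)=(m+1)(k+1)(\ell+1)\,k!\,.
\]

\begin{lemma}\label{l:factorial}
The smallest responder $P$ with $L(P)\subseteq L_\kappa$ has exactly $\nu(\kappa)$ states.
\end{lemma}
\begin{proof}
For the upper bound, number the tokens, and store their arrangement and the three tracker states. Answer queries correctly, and let the token with the smaller number win each duel. If there are infinitely many duels, the least token that duels infinitely often eventually always wins.

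For the lower bound, keep one transition of $P$ for each state and move, and keep only the states reachable by moves. Form a graph $G$ whose vertices are the pairs $(p,\pi)$ of such a state and any arrangement. Its edges are given by the moves, and duel edges are labelled with their winner and loser. Renaming the tokens gives an automorphism of $G$ that renames the labels.

On every closed walk containing a duel, some token wins and never loses. Otherwise we could reach the state of $P$ where the walk starts and repeat the walk forever. Up to renaming tokens, this gives a query-free dialogue of $P$ that is not good.

We construct distinct tokens $t_1,\dots,t_{k-1}$ and vertex sets $H_0\supseteq H_1\supseteq\dots\supseteq H_{k-1}$, where $H_0$ contains all vertices. Let $G_i$ be $G$ without the duel edges that involve $t_1,\dots,t_{i-1}$. No edge of $G_i$ leaves $H_{i-1}$, so we can choose a bottom strongly connected component $H_i\subseteq H_{i-1}$ of $G_i$. At least two tokens remain, and any two of them duel on some edge of $G_i$ in $H_i$, because they can be brought to positions $0$ and $1$. A closed walk through all edges of $G_i$ in $H_i$ shows that some remaining token loses on none of them. It is unique, since any two remaining tokens duel. Call it $t_i$.

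We show by induction on $i$ that, if $(p,\pi)$ and $(p,\pi')$ both lie in $H_i$, then the renaming that takes $\pi$ to $\pi'$ fixes $t_1,\dots,t_i$. It fixes $t_1,\dots,t_{i-1}$ by induction, so it is an automorphism of $G_i$. It maps $H_i$ to a component that meets $H_i$, and hence onto $H_i$. By uniqueness it fixes $t_i$. Consequently, within $H_{k-1}$ the state $p$ determines the arrangement.

The state $p$ also determines the three tracker states. Indeed, two sequences of moves that lead from the initial state to $p$ admit the same answers to all later queries, and the first query must be answered correctly.

Finally, from a vertex of $H_{k-1}$, moves without duels reach every combination of an arrangement and three tracker states. The four components can be chosen separately and brought to a common length with $\iota$ and $\tau\tau$. These moves stay in $H_{k-1}$, so $P$ has at least $\nu(\kappa)$ states. \qed
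\end{proof}

\subsection{One Audit for Infinitely Many Sizes}

Call a set $K$ of triples $\kappa$ \emph{admissible} if membership in $K$, with the numbers written in unary, is decidable in logarithmic space. We use the fact that a deterministic logspace machine can be effectively converted into an equivalent deterministic two-way multihead finite automaton~\cite{Har}.

\begin{lemma}\label{l:force}
From a logspace machine for $K$ one can compute an audit with the following property. If $L$ contains the language of some responder, then $L$ passes if and only if $L\subseteq L_\kappa$ for some $\kappa\in K$.
\end{lemma}
\begin{proof}
For $u\in\Delta^*$, let $\gamma_j(u)$ be the set of answers that members of $L$ give to a first query $?_j$, when the $j$th components of the preceding moves spell $u$. This set is nonempty, because $L$ contains the language of a responder.

Slot $i$ \emph{feeds} a set $\Delta'\subseteq\Delta$ to tracker $j$ at time $t$ if $S_i(t)$ consists of all moves whose $j$th component lies in $\Delta'$. Suppose a slot has so far fed only tracker $j$. Then a claim $(?_j,b)$ in it is confirmed in $L$ exactly when $b\in\gamma_j(u)$ for some $u$ chosen letter by letter from the sets fed before the claim.

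We let $\Bad$ be the union of three $\omega$-regular sets. In the first two the dialogue is arbitrary. Scripts make no claims other than those described.

\emph{1. Faulty trackers.}
These scripts feed single letters to one tracker $j$. Their claims exhibit two different members of some $\gamma_j(u)$, or a violation of T1--T4.

Except for T4, each such fault concerns at most two words, which are equal or differ by the insertion of one letter. Two slots feed the words and claim their values at their ends. For T3, the slot with the longer word also claims the value of the prefix $u$. For T4, one slot feeds $r_0\rho^\omega$ and claims $*$ at all exponents from $2$ on, either forever or until it claims $1$ or $\bot$. These scripts form an $\omega$-regular set.

By Lemma~\ref{l:tracker}, none of them is truthful if and only if there is a triple $\kappa=(m_1,m_2,m_3)$ with $\gamma_j(u)=\{g_{m_j}(u)\}$ for all $j$ and $u$. In analysing the other two sets, we assume that this holds.

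\emph{2. Wrong moduli.}
A slot that feeds tracker $j$ acts as a register modulo $m_j$. The letter $r_0$ resets it, $\rho$ increments it, and $\iota$ leaves it unchanged. A claim with answer $0$ asserts that it is zero, and a claim with answer $1$ or $*$ asserts that it is not. To decrement a register, set an auxiliary register with the same modulus to $1$, and increment both until the auxiliary one is zero.

Take a multihead automaton for the complement of $K$, whose input has three blocks of lengths $m_1,m_2,m_3$. A finite program with finitely many registers simulates it. Its control records the block or delimiter under each head, a register holds the offset within the block, and zero tests detect the ends of the block. Include the scripts that follow this program to acceptance, claiming the result of each zero test. They form an $\omega$-regular set, and one of them is truthful if and only if $\kappa\notin K$.

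\emph{3. Bad duels.}
Here the dialogue $w$ has no queries and infinitely many duels. Two slots feed tracker $2$, whose modulus is $k$. At each time, each of them either is \emph{cleared}, by feeding $r_\bot$, or follows the fourth component of the move in $w$. To follow $\rho$ or $\tau$, it feeds that letter. To follow a duel won at position $p$, it feeds the set $\{\iota,r_{1-p}\}$. We require that both slots are cleared infinitely often. We also require that, at all but finitely many duels, one of the two slots claims $(?_2,p)$, where $p$ is the winning position. These conditions on the pair are $\omega$-regular.

By induction on time, the tracker states reachable under the sets fed by a slot are $\bot$ and the current positions of the tokens that have lost since the slot was last cleared (or since the start). So a claim is confirmed in $L$ exactly when the current winner has lost in that period. If the script is truthful, every token that wins infinitely often therefore loses infinitely often, and $w$ is not good.

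Conversely, let $w$ be query-free and not good. Choose times $n_1<n_2<\dots$ such that each token that loses infinitely often does so strictly between any two consecutive ones. Clear the two slots alternately at these times. The winner of any sufficiently late duel wins infinitely often, and hence loses infinitely often. If that duel occurs in $(n_i,n_{i+1}]$, put its claim in the slot cleared at $n_{i-1}$. The resulting script is truthful.

Altogether, $L$ passes if and only if, for some $\kappa\in K$, all its first queries are answered correctly and all its query-free dialogues are good. \qed
\end{proof}

%==========================================================
\section{Growth Rates and Undecidability}\label{s:rates}
%==========================================================

For a set $K$ of triples, put
\[
\mu_K(n)=\max\{m+k+\ell : (m,k,\ell)\in K,\ \nu(m,k,\ell)\le n\}.
\]

\begin{proposition}\label{p:K}
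From a logspace machine for an admissible set $K$ one can compute a task such that $f(n)\le c\,\mu_K(n)$ and $\mu_K(n)\le c\,f(cn)$ for some constant $c$ and all $n$.
\end{proposition}
\begin{proof}
Take the audit of Lemma~\ref{l:force}. By Lemma~\ref{l:audit}, it suffices to show that $h$ and $\mu_K$ agree up to constant factors.

Let $L(P)$ pass, where $|P|\le n$. Then $L(P)\subseteq L_\kappa$ for some $\kappa\in K$, and $\nu(\kappa)\le n$ by Lemma~\ref{l:factorial}. The language $L_\kappa$ passes and has an automaton with $O(m+k+\ell)$ states. Hence $h(n)=O(\mu_K(n))$.

Conversely, let $\kappa\in K$ with $\nu(\kappa)\le n$, and let $P$ be the responder of Lemma~\ref{l:factorial}. Its language passes. Suppose that $L(B)\supseteq L(P)$ passes too. Then $L(B)\subseteq L_{\kappa'}$ for some $\kappa'$, and the answers of $P$ force $\kappa'=\kappa$.

Take a dialogue of $P$ whose $j$th components spell $r_0\rho^{m_j}$ and which then asks $?_j$. The answer is $0$. If $|B|<m_j$, an accepting run of $B$ is in the same state after two of the prefixes $r_0\rho^i$ with $0\le i<m_j$. Cutting out the part between them gives an accepted dialogue that answers $0$ after $r_0\rho^e$ with $0<e<m_j$, which is incorrect. Thus $|B|\ge m_j$ for each $j$, and $h(n)\ge\mu_K(n)/3$. \qed
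\end{proof}

\subsection{Sharpness of the Gap}

Taking $K=\{(m,m,2):m\ge2\}$ already gives $f(n)=\Theta(\log n/\log\log n)$, since $\nu(m,m,2)=2^{\Theta(m\log m)}$. The third modulus lets us fill the range above this rate.

\begin{theorem}\label{t:rates}
Let $N$ be a function on the positive integers such that $N(m)/m$ is nondecreasing, $N(m)\le2^{O(m\log m)}$, and the binary expansion of $N(m)$ is computable from $1^m$ in logarithmic space. Then some task has
\[
f(n)=\Theta(N^{-1}(n)),\qquad\text{where } N^{-1}(n)=\max\{m:N(m)\le n\}.
\]
In particular, the rates $\log n/\log\log n$, $\log n$, and $n^\alpha$ for every rational $\alpha\in(0,1]$ occur.
\end{theorem}
\begin{proof}
List the numbers $(\ell+1)(k+1)!$ for $k\ge2$ and $2\le\ell\le3k+5$, in lexicographic order of $(k,\ell)$. The list starts with $18$, is nondecreasing and unbounded, and grows by a factor of at most $4/3$ at each step. For $m\ge2$, take the first entry that is at least $N(m)/(m+1)$. Since $N(m)/(m+1)\ge2/3$, we get
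\[
N(m)\le\nu(m,k,\ell)\le27N(m).
\]
The bound on $N$ then gives $k,\ell\le Cm$ for an integer constant $C$.

Let $K$ consist of all triples with $k,\ell\le Cm$ and $\nu(m,k,\ell)\ge N(m)$. It is admissible, because the product of a list of binary integers is computable in logarithmic space~\cite{HAB}. For large $n$,
\[
N^{-1}(n/27)\le\mu_K(n)\le(2C+1)\,N^{-1}(n).
\]
As $N(m)/m$ is nondecreasing, $N(\lfloor m/b\rfloor)\le N(m)/b$ for $m\ge b\ge1$. So scaling the argument of $N^{-1}$ by a constant changes its value by at most a constant factor. Proposition~\ref{p:K} now gives the result. For the listed rates, take $N(m)=m!$, $N(m)=2^m$, and $N(m)=m\lceil m^{1/\alpha-1}\rceil$. \qed
\end{proof}

\begin{remark}[Infinitely often]
Theorem~\ref{t:gap} cannot be strengthened to all large $n$. Let $K$ consist of the triples $(b_i,2,2)$, where $b_0=2$ and $b_{i+1}=2^{2^{b_i}}$. Then $f$ is unbounded, but $f(n)=O(\log\log n)$ at the points $n=b_{i+1}$.
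\end{remark}

\begin{remark}[Scheduling]\label{r:fair}
In~\cite{MJK}, adequacy is evaluated on all accepted traces of the composition $M|A$ that implement the strategy. In each step one or both modules move, and a global self-loop is kept only when neither can change state. Theorems~\ref{t:gap} and~\ref{t:rates} hold under this reading too. The proof of the first does not use the definition of adequacy. For the second, it suffices to check the claim in Lemma~\ref{l:audit}.

In an orderly run both modules move infinitely often, so the run is fair. In a run whose word is eventually constant, the agent changes state only finitely often, because all its cycles except the halting loops change $x$. From some point on every step is thus a transition of $A$, and $A$ is not responsive.

Conversely, take one of the violating runs built in that proof and delete the steps at which neither state changes. If only finitely many steps remain, then the agent has halted and $A$ has a self-loop on the final input, so we can append the global self-loop forever. In both cases we obtain a violating trace of $M|A$.
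\end{remark}

\subsection{Deciding Boundedness}

The function $f$ is bounded exactly when one finite library of assumptions covers all environments in which the agent has the ability. For memoryless strategies such a library always exists, by Proposition~\ref{p:ir}. With perfect recall, neither its existence nor its absence is semidecidable.

\begin{theorem}\label{t:undec}
The set of tasks with bounded assumption complexity is $\Sigma^0_2$-complete.
\end{theorem}
\begin{proof}
Guarantee is decidable by Lemma~\ref{l:basic}(2). To decide adequacy, record a run of the agent as the finite or infinite sequence of its successive distinct states and the choices made there. The records that arise on words of $\Beh(A)$ violating $\psi$ form an effectively regular set of finite and infinite sequences. A strategy witnesses adequacy exactly when none of them is consistent with it. This is a game in which the agent picks choices and the opponent picks the next state or stops. Finite games with $\omega$-regular winning conditions are decidable~\cite{BL}. Hence $f$ is computable, and $\exists b\,\forall n\,f(n)\le b$ is a $\Sigma^0_2$ statement.

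For hardness, take a Turing machine that enumerates a set without repetitions. Deciding whether this set is finite is $\Sigma^0_2$-complete. Let $K$ consist of the triples $(m,2,2)$, $m\ge2$, such that the machine outputs an element at step $\lfloor\log_2m\rfloor$. A logspace machine for $K$ can be computed, and $K$ is finite exactly when the enumerated set is. By Proposition~\ref{p:K}, this happens exactly when $f$ is bounded. \qed
\end{proof}

%==========================================================
\section{Conclusions}\label{s:concl}
%==========================================================

For a fixed agent with perfect recall and a fixed goal, the assumptions needed either have bounded size or reach $\Omega(\log n/\log\log n)$ states infinitely often. This threshold is attained, as are the larger rates described in Theorem~\ref{t:rates}. Unbounded sublinear growth requires both unbounded memory in strategies and B\"uchi conditions in assumptions.

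The agents we construct are artificial, and their goals use liveness and mention input variables. Theorem~\ref{t:gap} also covers safety goals and goals over the agent's state variables alone, but we do not know whether the gap is wider for these classes. It would also be useful to find natural classes of agents for which boundedness is decidable, so that a library of assumptions could be computed once and reused in every system.

\end{document}
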